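# Sharp Counterfactual Regret across Horizons for Black-Box Reflective Agents in Memoryless and Resettable Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A reflective agent builds its own policy library, so it should be compared with procedures that run on their own histories. Without stability or reliability assumptions on those procedures, this counterfactual regret $R_T$ can be linear at any prescribed horizon. We show that it need only be large at few horizons, and we determine how few. For $N$ arbitrary procedures obeying a common hard budget, we study $S_H=\sum_{T\le H}[R_T]_+/(T(T+1))$, whose trivial bound is about $\log H$.

With independent, identically distributed tasks and free reuse of stored policies, one anytime agent obeys the same budget and achieves $S_H\le\max\{\log(N\log H),D\}+O(1)$, where $D$ is an explicit function of $N$, $H$ and the budget. The first term is optimal up to an additive constant and the second up to a constant factor. In environments that respond arbitrarily to past actions but can be reset, the minimax value under a linear budget is $(1+o(1))\log(N\log^2H)$. The lower bounds for these two logarithmic terms assume $N\le\exp((\log H)^{1/5})$. For resettable environments with budget $t^\alpha$, $0<\alpha<1$, and fixed $N$, regret $S_H=o(\log H)$ is attainable exactly when the learner's budget is enlarged by a factor tending to infinity.

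## 1 Introduction

Reflective agents turn feedback into reusable policies while their model weights stay fixed. What they can do later depends on what they generated earlier, and generation consumes a limited resource. Li et al. (2026) therefore compare an agent with complete, budget-feasible procedures, each evaluated on the history and library it would have produced itself. They obtain sublinear regret from certificates of generation reliability, deployment stability and correspondence with a reference algorithm, which each application must establish.

We ask what remains possible when nothing is known about the procedures except their budget. At a prescribed horizon no sublinear guarantee exists, because a comparator may make a discovery shortly before the deadline. However, a learner can reproduce each discovery after a delay, and bounded performance cannot improve substantially very often. The relevant quantity is thus the total normalized regret over all horizons on a logarithmic scale. We determine its minimax value in two classes of environments.

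**Contributions.** Our upper bounds allow comparators with unbounded memory, unreliable generators, imperfect validators and nonmonotone learning curves.

1. *A sharp guarantee for memoryless environments.* When stored policies can be reused free of charge, the price of competing with $N$ procedures is the larger of $\log(N\log H)$ and a budget-sharing delay (Theorems 6 and 10). For polynomial budgets this is exact up to an additive constant. For fixed $N$, we characterize the budgets that permit vanishing average regret.
2. *A sharp guarantee for responsive environments.* With resets and a linear budget, the price is $(1+o(1))\log(N\log^2H)$ (Theorems 9 and 12). Responsiveness doubles the coefficient of $\log\log H$.
3. *The value of extra resources.* With resets and budget $t^\alpha$, $0<\alpha<1$, a learner allowed $\Gamma$ times that budget pays asymptotically $(\log H/W)\log(NW^2)$. Here $W=\log\Gamma/(1-\alpha)$, and $1\ll W\ll\log H$.

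The sharp lower bounds assume $N\le\exp((\log H)^{1/5})$ in the first two items and $N\le\exp(W^{1/5})$ in the third.

**Related work.** Own-history comparison is the policy-regret principle of Arora et al. (2012). Agarwal et al. (2017) sought a master that matches each base learner as if it had run alone. They showed that this can fail in general and obtained guarantees for stable learners. Pacchiano et al. (2020) treat stochastic environments through regret bounds for the base learners, and we borrow their device of replaying a random earlier policy. Our comparison is with actual performance and needs neither stability nor a base regret bound.

Feige et al. (2014) obtain sublinear own-history regret on adversarial sequences by averaging over scales, but require finite-state comparators. Improving bandits assume increasing concave learning curves (Heidari et al., 2016; Blum and Ravichandran, 2025). De Farias and Megiddo (2006) and Ryabko and Hutter (2008) study long-run performance in reactive environments.

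Interleaving and restarting unknown programs are classical (Levin, 1973; Luby et al., 1993). So is the observation that a bounded monotone sequence is nearly constant on most scales (Tao, 2008). Our contribution is the sharp price of these ideas for counterfactual regret under hard budgets, with lower bounds against every learner.

## 2 Model and reference algorithm

### 2.1 Histories, procedures, and counterfactual regret

Tasks are indexed by $t\ge1$, logarithms are natural, and $[x]_+=\max\{x,0\}$. Throughout, $N\ge2$ and $H\ge16$. The letter $C$ denotes a universal constant whose value may change.

**Definition 1 (Interface and procedure).** An interface consists of measurable spaces of *cards*, *operations* and results, and a known nonnegative cost for each operation. A card is an executable policy together with a frozen copy of its memory. Operations include generation and validation, and their arguments may contain any part of the history.

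Before each task, a *procedure* performs finitely many operations and observes their results. It then executes a card and observes a loss $Y_t\in[0,1]$ and a report. Its choices are arbitrary randomized measurable functions of its own history. Only operations are charged. We call $1-Y_t$ the reward.

**Definition 2 (Environment).** An environment is *memoryless* if each card or operation produces an independent response whose law depends only on that card or operation. This covers independent, identically distributed tasks and a frozen generator.

An environment is *resettable* if there is a free reset operation, and the law of each response depends only on the interaction since the latest reset. That dependence is arbitrary. Play begins with a reset.

Let $J_T(\mu)$ be the expected loss of procedure $\mu$ on the first $T$ tasks when it runs alone. For a learner $A$ and comparators $\mu_1,\dots,\mu_N$, the counterfactual regret of Li et al. (2026) is
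$$R_T=J_T(A)-\min_{i\le N}J_T(\mu_i).$$

**Definition 3 (Harmonic regret).** The harmonic regret up to $H$ is
$$S_H=\sum_{T=1}^H\frac{[R_T]_+}{T(T+1)}.$$

The best comparator may change with $T$, and negative regret at one horizon cannot offset positive regret at another. Always $S_H\le\log(H+1)$. If $T\le H$ is drawn with probability proportional to $1/(T+1)$, then $\mathbb E[R_T/T]_+=S_H/(\log H+O(1))$. Thus $S_H=o(\log H)$ means that normalized regret is small at most horizons on the logarithmic scale.

**Proposition 4 (Two obstructions).**

(a) For every $T\ge4$ there are four procedures such that every learner has $R_T\ge T/4$ in some memoryless environment.

(b) If the environment may respond to the whole history and cannot be reset, two procedures suffice to force $R_T\ge T/2$ for all $T$.

The first obstruction explains the sum over horizons. The second explains the restriction on environments.

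### 2.2 Resource constraints

A budget is a nondecreasing sequence $B_t\ge0$. A procedure is *$B$-feasible* if, on every history, its operations before task $t$ cost at most $B_t$ in total. Zero costs and $B\equiv0$ give the unconstrained problem. The *sharing delay* is
$$D_N(H)=\max\bigl(\{0\}\cup\{\log(t/s):1\le s\le t\le H,\ B_t<NB_s\}\bigr).$$
It measures the longest stretch of logarithmic time during which the budget fails to grow by a factor $N$. For $B_t=bt^\alpha$ it is at most $\alpha^{-1}\log N$.

Let $S^{\rm mem}_H$ be the minimax value $\inf_A\sup_{\rm env}S_H$ over $B$-feasible learners and memoryless environments, for the worst interface and class of $N$ $B$-feasible comparators. Define $S^{\rm res}_H(\Gamma)$ likewise for resettable environments and $\Gamma B$-feasible learners, where $\Gamma\ge1$.

In these definitions the learner may know $H$ and the code of every comparator. Our algorithms use neither.

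### 2.3 Lagged replay

Epoch $j\ge0$ consists of tasks $2^j\le t<2^{j+1}$. For each $k\ge0$, draw a *checkpoint* $s_k$ uniformly from epoch $k$, independently of everything else.

We use the MOSS algorithm of Audibert and Bubeck (2009). On $K$ arms with independent, identically distributed rewards in $[0,1]$, its expected regret over a known horizon $n$ is at most $49\sqrt{Kn}$.

**Algorithm 1 (Lagged replay).** Create one copy of each $\mu_i$, with its own history and task counter. In epoch $j$, proceed as follows.

1. Set $d_j=\max\{\log(N(j+1)),\,D_N(2^j)\}$ and $k_j=j-2-\lceil d_j/\log2\rceil$.
2. If $k_j<0$, execute a fixed card for the whole epoch and skip the remaining steps.
3. *Train* each copy by letting it control real tasks until it has completed $a_j=2^{k_j+1}$ tasks in total. Store its cards.
4. For the rest of the epoch, run MOSS on the arms $(i,k)$ with $i\le N$ and $0\le k\le k_j$. Arm $(i,k)$ executes a uniformly random one of the first $s_k$ cards of copy $i$.

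Each copy sees only its own interaction, so it reproduces its comparator's own-history law exactly, at a slower pace.

## 3 Counterfactual regret guarantees

We first split regret by performance level, and then bound the time needed to reproduce each level.

### 3.1 Regret decomposition

Write $\rho(T)=1-\min_iJ_T(\mu_i)/T$ for the best average reward at horizon $T$. Let $j(t)$ be the epoch of task $t$, and put $J=j(H)$.

Suppose $h_j\in[0,1]$ and $e_j\ge0$ are functions of the checkpoints such that, for every $n\le2^j$,
$$\mathbb E[\text{reward on the first }n\text{ tasks of epoch }j\mid\text{checkpoints}]\ge nh_j-2^je_j.\tag{1}$$
For $y\in[0,1)$, define
$$z_j(y)=\sum_{T\text{ in epoch }j}\mathbf 1\{\rho(T)>y\}\,\frac{\#\{t\le T:h_{j(t)}\le y\}}{T(T+1)}.$$

**Lemma 5 (Level decomposition).** Under (1),
$$S_H\le\mathbb E\sum_{j\le J}\Bigl(e_j+\int_0^1z_j(y)\,dy\Bigr).$$
Moreover, the following hold for every $y$.

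(a) Each $z_j(y)$ is at most $\log2$.

(b) If $h_j>y$ for all $j_1\le j\le j_2$, then $\sum_{j=j_1}^{j_2}z_j(y)\le1$.

(c) Let $\kappa$ be the first $k\ge k'$ with $\rho(s_k)>y$, or $\infty$ if there is none. Given the checkpoints before $k'$, the expectation of $\sum_{j=k'}^{\kappa}z_j(y)$ is at most one.

Part (c) shows that one random checkpoint per epoch suffices, however irregular the learning curves are.

### 3.2 Memoryless environments

**Theorem 6 (Guarantee without conditions on the comparators).** For every budget $B$ and every $N$ $B$-feasible procedures, Algorithm 1 is $B$-feasible. In every memoryless environment and for all $H$ simultaneously,
$$S_H\le\max\{\log(N\log H),\,D_N(H)\}+C.$$

Training uses a fraction of order at most $1/\log t$ of the tasks. An early discovery is reproduced quickly but makes all later training costly. A late discovery is reproduced slowly but leaves little training to pay for. These two charges trade off, so $\log\log H$ is paid only once.

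**Corollary 7 (Bounded measure of bad horizons).** Let $0<\varepsilon\le1$, and replace $j+1$ by $\min\{j+1,1/\varepsilon\}$ in the definition of $d_j$. In every memoryless environment,
$$\sum_{T=1}^\infty\frac{[R_T-\varepsilon T]_+}{T(T+1)}\le\max\Bigl\{\log\frac N\varepsilon,\ \sup_HD_N(H)\Bigr\}+C.$$

For a polynomial budget the right side is finite. Over an infinite lifetime, the horizons with $R_T\ge2\varepsilon T$ then have total weight $\sum1/(T+1)=O_\alpha(\varepsilon^{-1}\log(N/\varepsilon))$.

**Corollary 8 (Countably many comparators).** Given $B$-feasible procedures $\mu_1,\mu_2,\dots$, there is one $B$-feasible learner with the following property. In every memoryless environment, for all $N$ and $H$, its regret against the first $N$ procedures satisfies
$$S_H\le2\log(N\log H)+D_{N(N+1)}(H)+C.$$
If $B_t\to\infty$ or $B\equiv0$, then also $[R_T/T]_+\to0$ for each $N$.

### 3.3 Resettable environments

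When the environment responds to past actions, a stored card need not retain its value. The learner instead repeats whole runs. A pull of arm $(i,k)$ now resets the environment and runs a fresh copy of $\mu_i$ for $s_k$ tasks.

**Theorem 9 (Guarantee under arbitrary responses).** Fix $N$ $B$-feasible procedures.

(a) Let $B_t=bt$ with $b\ge0$. One $B$-feasible learner satisfies, in every resettable environment and for all $H$,
$$S_H\le\log(N\log^2H)+C\log\log(N\log H).$$

(b) Let $B_t=bt^\alpha$ with $b>0$ and $0<\alpha<1$. Put $W=\log\Gamma/(1-\alpha)$ and $Q=\log(NW)$. Suppose $W\ge W_0(\alpha)$ and $N\le\exp(W^{1/5})$. One $\Gamma B$-feasible learner satisfies, in every resettable environment and for all $H\ge e^W$,
$$S_H\le\frac{\log H}{W}\bigl(\log(NW^2)+C_\alpha\log Q\bigr)+C_\alpha Q.$$

In (b), repeating a short run eventually becomes unaffordable. A discovery remains useful for about $W$ units of logarithmic time, after which its price can be charged again.

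## 4 Matching bounds under hard budgets

### 4.1 The price of discovery and of sharing

**Theorem 10 (Memoryless lower bounds).** For every budget $B$, the following hold.

(a) If $N\le\exp((\log H)^{1/5})$, then $S_H^{\rm mem}\ge\log(N\log H)-C$.

(b) For all $N$, $S_H^{\rm mem}\ge D_N(H)/4-1$.

(c) If $B_t=bt^\alpha$ with $b>0$, $0<\alpha\le1$ and $N\le H^\alpha$, then $S_H^{\rm mem}\ge\alpha^{-1}(\log N-1)-1$.

**Corollary 11 (Exact value and budget criterion).** Under the hypotheses of both (a) and (c),
$$S^{\rm mem}_H=\max\{\log(N\log H),\ \alpha^{-1}\log N\}+O(1/\alpha).$$
For fixed $N$ and an arbitrary budget, $S_H^{\rm mem}=o(\log H)$ if and only if $D_2(H)=o(\log H)$.

Every polynomial budget satisfies this criterion. No budget $B_t=(\log t)^c$ with $c>0$ does, although Corollary 8 still gives convergence in each fixed environment.

### 4.2 The price of responsiveness

**Theorem 12 (Resettable lower bounds).**

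(a) If $N\le\exp((\log H)^{1/5})$, then for every $B$ and $\Gamma$,
$$S_H^{\rm res}(\Gamma)\ge\log(N\log^2H)-C\log\log(N\log H).$$

(b) Under the hypotheses of Theorem 9(b),
$$S_H^{\rm res}(\Gamma)\ge\frac{\log H}{W}\bigl(\log(NW^2)-C_\alpha\log Q\bigr)-C_\alpha Q.$$

**Corollary 13 (Necessary resource augmentation).** Fix $N$ and $B_t=bt^\alpha$ with $b>0$ and $0<\alpha<1$. Then $S_H^{\rm res}(\Gamma_H)=o(\log H)$ if and only if $\Gamma_H\to\infty$.

### 4.3 Proof outline

The memoryless construction hides a few large improvements. The learner knows neither which procedure will find the next one nor on which time scale, and these uncertainties contribute the factors $N$ and $\log H$.

The resettable construction uses $L$ improvements of size about $1/L$, where $L$ is $\log H$ up to lower-order factors. A complete run yields one noisy bit about the current improvement. Identifying it takes about $NL^2$ runs, which produces the square.

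## 5 Proof map and scope

The table summarizes the minimax values within the parameter ranges stated above.

| Environment | Comparator budget | Learner budget | Harmonic regret | Appendices |
|---|---|---|---|---|
| Memoryless | $t^\alpha$, $\alpha\le1$ | Same | $\max\{\log(N\log H),\alpha^{-1}\log N\}+O(1/\alpha)$ | B, D |
| Resettable | Linear | Same | $(1+o(1))\log(N\log^2H)$ | C, E |
| Resettable | $t^\alpha$, $\alpha<1$ | $e^{(1-\alpha)W}t^\alpha$, with $1\ll W\ll\log H$ | $(1+o(1))\frac{\log H}{W}\log(NW^2)$ | C, E |
| Resettable, fixed $N$ | $t^\alpha$, $\alpha<1$ | Constant multiple | $\Theta(\log H)$ | E |
| No reset | Any | Any | $\Theta(\log H)$ | A |

Our learner schedules unmodified procedures. It does not certify that a given native controller has low regret when run alone, so it does not subsume the conditional theorem of Li et al. (2026). The proofs have not been machine-checked.

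## 6 Conclusion

In memoryless and resettable environments, counterfactual regret can be controlled at most horizons without any assumption on how the comparators reflect. Its price depends on their number, the growth of the budget, and whether a discovery can be stored or must be reproduced. The lower-order term for resettable environments and the sharp values for very large $N$ are left open.

## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.
- A. Blum, K. Ravichandran. Nearly-tight approximation guarantees for the improving multi-armed bandits problem. ALT, 2025.
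- D. de Farias, N. Megiddo. Combining expert advice in reactive environments. Journal of the ACM, 2006.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
- U. Feige, T. Koren, M. Tennenholtz. Chasing ghosts: competing with stateful policies. FOCS, 2014. arXiv:1407.7635.
- H. Heidari, M. Kearns, A. Roth. Tight policy regret bounds for improving and decaying bandits. IJCAI, 2016.
- L. Levin. Universal sequential search problems. Problems of Information Transmission, 1973.
- Z. Li, S. Xu, M. Xu, P. Ying, X. Xu. Counterfactual regret for reflective agents with Lean-verified guarantees. arXiv:2610.14790, 2026.
- M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. Information Processing Letters, 1993.
- A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore, C. Szepesvári. Model selection in contextual stochastic bandit problems. NeurIPS, 2020.
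- D. Ryabko, M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. Theoretical Computer Science, 2008.
- T. Tao. Soft analysis, hard analysis, and the finite convergence principle. In *Structure and Randomness*, AMS, 2008.

# Appendix

## A Obstructions and the level decomposition

### A.1 Passwords and proof of Proposition 4

The lower bounds draw the environment from a prior. A bound on prior-averaged regret then gives a fixed bad environment for each learner.

A *password* is a card drawn uniformly from $[0,1]$, and incorrect passwords earn zero. Until a password is revealed or guessed, the learner behaves as in a *null run* in which it is absent. That run executes finitely many cards, independently of the password. An unrevealed password is therefore guessed with probability zero.

For (a), provide four probe cards of reward zero and a password of reward one. One probe, chosen uniformly, reveals the password with probability $4/T$ at each use. Procedure $i$ uses probe $i$ until it sees the password, and executes the password thereafter. The best procedure has expected loss at most $T/4$.

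By a union bound along the null run, the learner has seen the password before task $t$ with probability at most $(t-1)/T$. Its expected loss is therefore at least $T/2$.

For (b), let the first card select one of two doors. One door gives loss zero forever and the other gives loss one forever. Use one procedure per door, and make the learner's less likely choice correct. ∎

### A.2 Proof of Lemma 5

Summing (1) over epochs gives
$$R_T\le\mathbb E\Bigl[\sum_{t\le T}[\rho(T)-h_{j(t)}]_++\sum_{j\le j(T)}2^je_j\Bigr].\tag{2}$$
The right side is nonnegative, so it also bounds $[R_T]_+$. The decomposition follows from
$$[\rho-h]_+=\int_0^1\mathbf 1\{h\le y<\rho\}\,dy,\qquad\sum_{T\ge a}\frac1{T(T+1)}=\frac1a.$$

For (a), the sum of $1/(T+1)$ over one epoch is at most $\log2$.

For (b), the count in $z_j(y)$ is less than $2^{j_1}$, and the weights of horizons $T\ge2^{j_1}$ sum to $2^{-j_1}$.

For (c), put $p_j=\mathbb P(\rho(s_j)>y)$. Then $z_j(y)\le p_j$ surely. By independence, the expectation is at most
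$$\sum_{j\ge k'}p_j\,\mathbb P(\kappa\ge j)=\sum_{j\ge k'}\mathbb P(\kappa=j)\le1.\qquad∎$$

## B The memoryless upper bounds

### B.1 Proof of Theorem 6

**Step 1. Feasibility.** We have $D_N(2t)\le D_N(t)+\log2$. Indeed, take an admissible pair $(s,t')$ with $t<t'\le2t$. Either $s>t$, so that $t'/s<2$, or $(s,t)$ is admissible too.

Hence $0\le d_{j+1}-d_j\le\log2$, and $k_j$ is nondecreasing. When $k_j\ge0$,
$$a_j\le2^{j-1}e^{-d_j}.$$
Thus $Na_j\le2^{j-1}/(j+1)$, and training fits in the epoch.

Also $\log(2^j/a_j)>D_N(2^j)$, which forces $NB_{a_j}\le B_{2^j}$. Through the end of epoch $j$, each copy spends at most $B_{a_j}$, and replay is free. Every prefix constraint in that epoch therefore holds.

**Step 2. Reward in one epoch.** The training schedule is deterministic and the environment is memoryless. Each copy consequently has its own-history law, independently of the checkpoints.

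Given the checkpoints and stored cards, the arms have independent, identically distributed rewards. The mean of arm $(i,k)$, averaged over the stored cards, is $1-J_{s_k}(\mu_i)/s_k$. So the expected mean of the best arm is at least
$$h_j=\max_{0\le k\le k_j}\rho(s_k).$$

Expected regret in a stochastic bandit is nondecreasing in time, so the MOSS bound applies to every initial segment. Training rewards are nonnegative. Thus (1) holds with
$$e_j=Ne^{-d_j}h_j+49\sqrt{N(k_j+1)2^{-j}}.\tag{3}$$
For $k_j<0$, take $h_j=e_j=0$.

When $k_j\ge0$, we have $1\le k_j+1\le\log_2(2^j/N)$. The square-root terms in (3) therefore sum to at most $C$.

**Step 3. The charge to one level.** Write $h_j=\int_0^1\mathbf 1\{h_j>y\}\,dy$. By Lemma 5, it remains to bound the expectation of
$$\sum_{j\le J}\bigl(z_j(y)+Ne^{-d_j}\mathbf 1\{h_j>y\}\bigr)\tag{4}$$
for each $y$.

Let $\kappa$ be the first index with $\rho(s_\kappa)>y$. Then $h_j>y$ exactly when $k_j\ge\kappa$. Epochs $j\le\kappa$ contribute at most one in expectation, by Lemma 5(c).

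If $\kappa\le J$, let $u$ be the last epoch at most $J$ with $k_u<\kappa$. By Lemma 5(a), epochs $\kappa<j\le u$ contribute at most
$$(u-k_u-1)\log2\le d_u+2\log2.$$
In later epochs the terms $z_j(y)$ sum to at most one, by Lemma 5(b). Their training terms sum to at most
$$\sum_{j\le J}\min\Bigl\{Ne^{-d_u},\frac1{j+1}\Bigr\}\le1+[\log(N(J+1))-d_u]_+.$$

Finally, $d_u+[\log(N(J+1))-d_u]_+\le d_J$. Hence (4) has expectation at most $d_J+C$, which proves the theorem. ∎

### B.2 Proof of Corollary 7

Steps 1 and 2 go through with $j+1$ replaced by $\min\{j+1,1/\varepsilon\}$. If $j(T)+1>1/\varepsilon$, all training through task $T$ occupies at most $Na_{j(T)}\le\varepsilon T$ tasks.

Therefore (2) bounds $R_T-\varepsilon T$ after the first term of (3) is deleted for all epochs with $j+1>1/\varepsilon$. The training sum in Step 3 is now at most $1+[\log(N/\varepsilon)-d_u]_+$. Let $H\to\infty$. ∎

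### B.3 Proof of Corollary 8

Train copy $i$ on the schedule of Algorithm 1 with $N$ replaced by $i(i+1)$. Since $\sum_i1/(i(i+1))=1$, the total cost through epoch $j$ is at most $B_{2^j}$. Training takes at most $2^{j-1}/(j+1)$ tasks.

Run MOSS on all available arms, of which there are at most $(j+1)2^{j/2}$. Define $\rho$ using the first $N$ procedures and $h_j$ using the schedule of copy $N$, the slowest among them. Then (1) holds with
$$e_j=(j+1)^{-1}+49\sqrt{(j+1)2^{-j/2}}.$$
These terms sum to at most $\log\log H+C$. As in Step 3, the terms $z_j(y)$ contribute at most $d_J+C$, with $d_J$ computed for $N(N+1)$. This proves the bound.

For the limit, we claim that $te^{-D_M(t)}\to\infty$ for each fixed $M$. This is immediate if $B\equiv0$. Otherwise, an admissible pair $(s,t')$ with $t'\le t$ gives $ts/t'\ge\max\{s,t/t'\}$. Since $B$ is unbounded, bounded $s$ forces bounded $t'$, and the claim follows.

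Thus $k_j\to\infty$ and $h_j\uparrow\sup_k\rho(s_k)$. Since $e_j\to0$, the learner's expected average reward has lower limit at least $\mathbb E\sup_k\rho(s_k)$.

Finally, $|\rho(T+1)-\rho(T)|\le1/(T+1)$. For each $y<\limsup_T\rho(T)$, the probabilities $\mathbb P(\rho(s_k)>y)$ are therefore bounded away from zero along a subsequence. By independence, $\sup_k\rho(s_k)\ge\limsup_T\rho(T)$ almost surely. ∎

## C The resettable upper bounds

### C.1 Selection among complete runs

A pull of arm $(i,k)$ has length $s_k$. Its average reward lies in $[0,1]$, has mean $1-J_{s_k}(\mu_i)/s_k$, and is independent of earlier pulls. We apply phased elimination (Even-Dar et al., 2006), accounting for the unequal lengths.

**Lemma 14.** Let $0<\delta\le1/2$, and consider $K$ arms with largest mean $h$. Suppose $V\ge\log(2K/\delta)$ and the arm lengths sum to at most $2^j\delta^2/V$. There is a rule whose expected reward on the first $n$ tasks is at least $nh-C\delta2^j$, for every $n\le2^j$.

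*Proof.* Use stages $r=1,\dots,R$, where $R=\lceil\log_2(1/\delta)\rceil$. In stage $r$, pull each surviving arm $\lceil4^{r+1}V\rceil$ times. Discard arms whose stage average is more than $2^{-r}$ below the largest. After stage $R$, repeat any survivor. Stop after $2^j$ tasks.

Regard all samples as drawn in advance. By Hoeffding's inequality, every stage-$r$ average is within $2^{-r-1}$ of its mean, for all $r$, except with probability $2KRe^{-2V}\le\delta$. On this event a best arm survives, and every survivor of stage $r$ has gap at most $2^{1-r}$.

The pulls that start within the epoch have total length at most $2^{j+1}$. On the good event, their sum of length times gap is at most
$$\sum_{r\le R}2^{2-r}\lceil4^{r+1}V\rceil\frac{2^j\delta^2}V+2\delta\cdot2^{j+1}\le C\delta2^j.$$
The bad event adds at most $\delta2^{j+1}$ in expectation.

Now complete every pull that starts among the first $n$ tasks. Whether a pull starts depends only on earlier pulls, so their expected total reward is at least $nh-C\delta2^j$. Removing the part beyond task $n$ loses at most one arm length, which is at most $\delta2^j$. ∎

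In an epoch with no available arm, the learner runs a fresh copy of $\mu_1$, and we take $h_j=e_j=0$.

### C.2 Proof of Theorem 9(a)

For $j\ge3$, put
$$\delta_j=\frac1{j\log^2j},\qquad V_j=\log\frac{2Nj}{\delta_j},\qquad\lambda_j=2+\Bigl\lceil\log_2\frac{NV_j}{\delta_j^2}\Bigr\rceil.$$
Use no arms in earlier epochs. In epoch $j\ge3$, apply Lemma 14 to the arms with $0\le k\le j-\lambda_j$. There are at most $Nj$ of them, with total length at most $N2^{j-\lambda_j+2}\le2^j\delta_j^2/V_j$.

Thus (1) holds with $h_j=\max_{k\le j-\lambda_j}\rho(s_k)$ and $e_j=C\delta_j$. These errors are summable. Any concatenation of feasible runs obeys a linear budget.

For each level $y$, apply Lemma 5(c) through the first checkpoint exceeding $y$. Apply (a) to the next $\lambda_J$ epochs and (b) to the rest. This gives $S_H\le\lambda_J\log2+C$, which implies the stated bound. ∎

### C.3 Proof of Theorem 9(b)

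Rescale costs so that $b=1$. Put $\delta=1/W$, $V=\log(4NW^2)$ and $\lambda=2+\lceil\log_2(NV/\delta^2)\rceil$. Let $p$ be the largest integer with
$$2\cdot2^{p(1-\alpha)}\le(1-2^{-\alpha})\Gamma.$$
Then $p\log2=W-O_\alpha(1)$, and $\lambda<p\le2W$ for large $W$. In epoch $j$, apply Lemma 14 to the arms with $k\ge0$ and $j-p<k\le j-\lambda$.

**Step 1. Feasibility.** A complete pull costs at most $s_k^{\alpha-1}\le2^{(p-j)(1-\alpha)}$ per task. A truncated pull, or an epoch without arms, costs at most $2^{j\alpha}$. Epoch $j$ therefore costs at most $2\cdot2^{p(1-\alpha)}2^{j\alpha}$. The cumulative cost through that epoch is at most $\Gamma2^{j\alpha}$.

**Step 2. Regret.** Fix $y$ and start at $k'=0$. Let $\kappa\ge k'$ be the first index with $\rho(s_\kappa)>y$. Then $h_j>y$ for $\kappa+\lambda\le j<\kappa+p$. By Lemma 5, epochs $k'\le j<\kappa+p$ contribute at most $2+\lambda\log2$ in conditional expectation.

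Repeat with $k'=\kappa+p$. At most $J/p+1$ repetitions start by epoch $J$, so
$$S_H\le(J/p+1)(2+\lambda\log2)+C(J+1)/W.$$
Substitute $\lambda\log2=\log(NW^2)+O(\log Q)$ and $J\le\log_2H$. ∎

## D The memoryless lower bounds

### D.1 Proof of Theorem 10(a)

We may assume that $H$ is large, since otherwise $N$ is bounded and $C$ absorbs the claim.

**Step 1. Construction.** Put $Q=\log(N\log H)$, $L=\lceil\log_2Q\rceil$ and $n=\lfloor N/2\rfloor$. Define
$$g_\ell=2^{\ell-L}\quad(0\le\ell\le L),\qquad m_\ell=\lfloor g_{\ell-1}\log H\rfloor,\qquad b_0=1,\qquad b_\ell=2^{m_\ell}b_{\ell-1}.$$
Then $b_L\le H$, and the restriction on $N$ gives $m_\ell\ge Q^2$. Phase $\ell$ consists of tasks $b_{\ell-1}\le t<b_\ell$.

Independently for $\ell=1,\dots,L$, draw three independent objects:

- a password of reward $g_\ell$;
- a uniform index $i_\ell\in\{1,\dots,n\}$;
- a uniform scale $\tau_\ell\in\{2^kb_{\ell-1}:1\le k\le m_\ell\}$.

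A known default card has reward $g_0$. The probe cards $(\ell,i)$ have reward zero. Each use of probe $(\ell,i_\ell)$ reveals password $\ell$ with probability $1/\tau_\ell$, and the other probes reveal nothing. There are no operations, so the budget is irrelevant.

There is one procedure for each parity and each $i\le n$. For every $\ell$ of its parity, it uses probe $(\ell,i)$ from the start of phase $\ell$ until the password appears, and then executes the password. It follows this rule through the end of phase $\ell+1$. Even procedures use the default card in phase 1. If $N$ is odd, duplicate one procedure.

**Step 2. The comparators.** Let $g(t)=g_\ell$ for $\tau_\ell\le t<\tau_{\ell+1}$, where $\tau_0=1$ and $\tau_{L+1}=\infty$. For $T<b_L$ in this range, some procedure earns at least $g_\ell(T-2\tau_\ell)$ in expectation.

Let $r_t$ be the learner's reward. Dropping positive parts and using $\sum_\ell g_\ell\le2$ gives
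$$\mathbb ES_H\ge\mathbb E\sum_{t<b_L}\frac{g(t)-r_t}t-5.\tag{5}$$

For $t$ in phase $\ell$, let $U_t$ indicate that password $\ell$ has not been seen before task $t$. Let $P_t$ indicate that task $t$ uses a level-$\ell$ probe. Since $g_\ell=2g_{\ell-1}$, almost surely
$$g(t)-r_t\ge g_{\ell-1}\bigl(U_t(1+P_t)-\mathbf 1\{t<\tau_\ell\}\bigr)-\sum_{\ell'>\ell}g_{\ell'}\mathbf 1\{\text{password }\ell'\text{ seen before }t\}.$$

Password $\ell'$ is seen before $t$ with probability at most $t/b_{\ell'-1}$. The last sum therefore costs at most two in (5). Consequently,
$$\mathbb ES_H\ge\sum_{\ell=1}^Lg_{\ell-1}F_\ell-7,\qquad F_\ell=\mathbb E\sum_{t\text{ in phase }\ell}\frac{U_t(1+P_t)-\mathbf 1\{t<\tau_\ell\}}t.\tag{6}$$

**Step 3. One phase.** Fix $\ell$, and write $b=b_{\ell-1}$, $m=m_\ell$ and $\tau=\tau_\ell$. Condition on the learner's randomness and all randomness belonging to other levels. The null run for password $\ell$ is now deterministic.

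For $-1\le k<m$, let $X_k$ count its level-$\ell$ probes before task $2^{k+1}b$. Put $x_k=X_k/(2^kb)\le2$. For $0\le k<m$ and $t$ in the block $[2^kb,2^{k+1}b)$, averaging over $i_\ell$ gives
$$\mathbb P(U_t=0\mid\tau)\le\frac{\min\{t,X_k\}}{n\tau}.\tag{7}$$
We split $F_\ell$ into three parts.

*Early discovery.* By (7), the terms $(U_t-1)\mathbf 1\{t<\tau\}/t$ contribute at least $-1$.

*Late discovery.* Each block has $\sum1/t\ge\log2$. In block $k$, the terms $U_t\mathbf 1\{t\ge\tau\}/t$ contribute at least
$$\frac{\log2}m\sum_{r=0}^{k-1}\Bigl[1-\frac{2^rx_k}n\Bigr]_+\ge\frac{\min\{k\log2,\ \log(n/x_k)\}-2}m.$$
Here $\log(n/0)=\infty$. The inequality holds because those numbers $2^rx_k/n$ that are at most one sum to at most two.

*Probing.* Put $w_k=m-k-1$. With probability $w_k/m$ we have $\tau\ge2^{k+2}b$, and then (7) is at most $1/2$. In block $k$, the terms $U_tP_t/t$ therefore contribute at least
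$$\frac{w_k}{2m}\cdot\frac{X_k-X_{k-1}}{2^{k+1}b}=\frac{w_k}{4m}\Bigl(x_k-\frac{x_{k-1}}2\Bigr).$$
Since $w_k$ decreases, their sum is at least $\sum_{k\ge0}w_kx_k/(8m)-1/4$.

Together, the three parts are at least
$$\frac1m\sum_{k=0}^{m-1}\Bigl(\min\{k\log2,\log(n/x_k)\}+\frac{w_kx_k}8\Bigr)-C.\tag{8}$$

For $w>0$ and $x\ge0$, we have $\log(n/x)+wx/8\ge\log(nw/8)$. So the summand in (8) is at least $\log(nw_k/8)$ whenever $\log_2(nm)\le k\le m-2$. There are at most $\log_2(nm)+2$ other summands, each at least $-\log2$.

Now use $\sum_{w=1}^m\log(w/m)\ge-m$ and $\log^2(nm)\le Q^2\le m$. Removing the conditioning yields
$$F_\ell\ge\log(nm_\ell)-C.$$

**Step 4. Summation.** We have $\log(nm_\ell)\ge Q+\log g_{\ell-1}-C$. Also $\sum_\ell g_{\ell-1}=1-g_0\ge1-1/Q$, and $\sum_\ell g_{\ell-1}|\log g_{\ell-1}|\le C$. Substitution in (6) gives $\mathbb ES_H\ge Q-C$. ∎

### D.2 Proof of Theorem 10(b) and (c)

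Choose a task $s$ at which the budget first takes some positive value. Provide $N$ operations of cost $B_s$. One of them, chosen uniformly, reveals a password of reward one, and all other cards earn zero. Procedure $i$ performs operation $i$ before task $s$ and thereafter uses any password it has found.

The best procedure earns one on every task from $s$ onward. The learner earns zero before $s$, and can try at most $\lfloor B_t/B_s\rfloor$ operations before task $t$. Therefore
$$\mathbb ES_H\ge\sum_{t=s}^H\frac1t\Bigl[1-\frac{\lfloor B_t/B_s\rfloor}N\Bigr]_+-1.\tag{9}$$

For (b), assume $D_N(H)>0$. Take a pair $(s,t')$ attaining it, so that $s$ is the first task with budget $B_s$. Split $[s,t']$ at the first $s'$ with $B_{s'}\ge(\lfloor N/2\rfloor+1)B_s$, if there is one.

On the first part, the bracket in (9) is at least $1/2$. On the second part $B_t<2B_{s'}$, so the same holds for the construction based at $s'$. One of the parts has $\sum1/t\ge D_N(H)/2$, which proves (b).

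For (c), take $s=1$ and $x=N^{1/\alpha}\le H$. The sum in (9) is at least
$$\sum_{t\le x}\Bigl(\frac1t-\frac{t^{\alpha-1}}N\Bigr)\ge\log x-\frac1\alpha.\qquad∎$$

### D.3 Proof of Corollary 11

The formula combines Theorems 6 and 10.

For the criterion, split a stretch on which $B$ grows by less than a factor $N$ into at most $\lceil\log_2N\rceil$ stretches on which it fails to double. This gives
$$D_2(H)\le D_N(H)\le\lceil\log_2N\rceil\,(D_2(H)+\log2).$$
Apply Theorems 6 and 10(b). ∎

## E The resettable lower bounds

### E.1 One staircase

Let $W$ be large and $N\le\exp(W^{1/5})$. Put
$$q=\lceil\log(NW)\rceil,\quad f=\frac1q,\quad L=\Bigl\lfloor\frac W{q^2}\Bigr\rfloor,\quad\delta=\frac{(1-f)(1-3f)}L,\quad\theta=\frac\delta{2f^2}.$$
Then $1/(2L)\le\delta\le1/L$ and $\theta\le1/4$. Starting from a positive integer $b_1$, define for $1\le\ell\le L$
$$v_\ell=f+\frac{(\ell-1)\delta}{1-f},\qquad\tau_\ell=qLb_\ell,\qquad b_{\ell+1}=NL^2\tau_\ell.$$
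The ratio $F=b_{L+1}/b_1=(NqL^3)^L$ satisfies $\log F\le3W/q$.

**Step 1. Construction.** Draw independent uniform indices $i_\ell\in\{1,\dots,N\}$. There is a single card. Operation $(\ell,i)$ abandons any current cycle and opens a new cycle of $\tau_\ell$ tasks, with the following rewards.

| Part of the cycle | Length | Reward per task |
|---|---|---|
| Entry | $b_\ell$ | $0$ |
| Neutral | $(1-2f)\tau_\ell-b_\ell$ | $v_\ell$ |
| Investment | $f\tau_\ell$ | $v_\ell-f$ |
| Payout | $f\tau_\ell$ | $v_\ell+2f\xi$ |

The bit $\xi$ is drawn once, when the payout begins. Its mean is $1/2+\theta$ if $i=i_\ell$ and $1/2-\theta$ otherwise. A reset ends the cycle, and tasks outside cycles earn zero. All rewards lie in $[0,1]$, and the environment is resettable.

Procedure $i$ opens cycle $(\ell,i)$ before each task $b_\ell,\ b_\ell+\tau_\ell,\dots$ that is smaller than $b_{\ell+1}$.

Fix $\ell$, and write $\tau=\tau_\ell$. Call a horizon $T$ *good* if
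$$q\tau\le T\le f^6NL^2\tau\qquad\text{and}\qquad(T-b_\ell+1)\bmod\tau\le(1-2f)\tau.$$
The good horizons form a deterministic set, and the sets for different levels are disjoint.

**Step 2. The best comparator.** At a good horizon, procedure $i_\ell$ has completed some number $c$ of level-$\ell$ cycles and has no unfinished investment. Each investment and payout together gain $2\theta f^2\tau=\delta\tau$ over the rate $v_\ell$ in expectation.

Its expected reward is therefore at least
$$v_\ell T-(c+2)b_\ell+\delta(T-b_\ell-\tau)\ge v_\ell T+(1-8f)\delta T.\tag{10}$$
Here we used $c+2\le3T/\tau$, $b_\ell\le2f\delta\tau$ and $b_\ell+\tau\le2fT$.

**Step 3. An arbitrary learner.** Cycles of higher levels earn nothing by task $T$, because $T<b_{\ell+1}$.

Consider a cycle of level $\ell'\le\ell$ that occupies $u$ of the first $T$ tasks. Even if it is abandoned early, its reward is at most
$$v_{\ell'}u+f^2\tau_{\ell'}(2\xi-1)\mathbf 1\{\text{payout reached}\}.$$
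The decision to reach the payout precedes the draw of $\xi$, and it requires $u\ge(1-f)\tau_{\ell'}$. In expectation, cycles of a level $\ell'<\ell$ thus earn at most $v_{\ell'}+\delta/(1-f)\le v_\ell$ per task.

Let $n_i$ count the payouts of type $(\ell,i)$ reached by task $T$, and put $Z_i=n_i-\sum_{i'\ne i}n_{i'}$. The learner's expected reward is at most
$$v_\ell T+\delta\tau\,\mathbb EZ_{i_\ell}.\tag{11}$$

We bound the last term by the change-of-measure method of Auer et al. (2002). Condition on the indices of all other levels. Let $\mathbb P_i$ be the law of the first $T$ tasks when $i_\ell=i$. Let $\mathbb P_0$ be the law when all level-$\ell$ bits have mean $1/2-\theta$.

Surely $\sum_in_i\le n:=2T/\tau$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=2\theta\log\frac{1+2\theta}{1-2\theta}\;\mathbb E_0n_i\le16\theta^2\,\mathbb E_0n_i.$$
By Pinsker's inequality, Jensen's inequality and the upper limit on good horizons,
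$$\frac1N\sum_i\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\theta\sqrt{8n/N}\le2f.$$

Since $N\ge2$, we have $\sum_iZ_i\le0$. Also $|Z_i|\le n$. It follows that $\mathbb EZ_{i_\ell}\le4fn$, so (11) is at most $v_\ell T+8f\delta T$.

**Step 4. Summation.** Comparison with (10) gives $\mathbb ER_T\ge(1-16f)\delta T$ at every good horizon. We use only the weaker bound
$$\mathbb ER_T\ge(1-17f)\delta T.\tag{12}$$

Good horizons occupy at least the first $1-2f$ of every complete period in their range. At each level their weight $\sum1/(T+1)$ is therefore at least $(1-2f)\log(f^7NL^2)-C$.

We have $L\delta\ge1-4f$, $f\log(NW^2)\le2$ and $\log(f^7NL^2)=\log(NW^2)-O(\log q)$. Summing (12) over levels shows that the staircase contributes at least
$$\log(NW^2)-C\log q\tag{13}$$
to $\mathbb ES_H$, provided $b_{L+1}\le H$.

### E.2 Proof of Theorem 12

For (a), take $W=\log H$ and $b_1=1$, and make all operations free. The staircase ends by $H$, so (13) applies. Bounded values of $H$ are absorbed by $C$.

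For (b), rescale costs so that $B_t=t^\alpha$, and put
$$M=\Bigl\lceil\Bigl(\frac{4\Gamma F}{f\delta}\Bigr)^{1/(1-\alpha)}\Bigr\rceil.$$
Then $M\ge F$, $M^\alpha\ge2$ and $\log M\le W(1+C_\alpha/q)$.

Install independent staircases with $b_1=1,M,M^2,\dots$. Procedure $i$ follows its rule in each of them. In the staircase starting at $b_1$, opening a level-$\ell$ cycle costs
$$\frac{\tau_\ell\,b_1^{\alpha-1}}{4F}.$$

A comparator opens cycles of total length at most $2Fb_1$ in this staircase, and so spends at most $b_1^\alpha/2$. Including earlier staircases, it spends at most $b_1^\alpha$. It is therefore $B$-feasible.

Now take a good horizon $T$ of this staircase. Cycles of later staircases earn nothing by task $T$. The learner can spend at most $\Gamma T^\alpha$, so its cycles from earlier staircases occupy at most
$$\Gamma T^\alpha\cdot4F(b_1/M)^{1-\alpha}\le f\delta T$$
tasks. They add at most $f\delta T$ to (11), and (12) still holds.

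At least $\lfloor\log H/\log M\rfloor$ staircases end by $H$, and each contributes (13). Substituting the bound on $\log M$ proves (b). ∎

### E.3 Proof of Corollary 13

The value $S_H^{\rm res}(\Gamma)$ is nonincreasing in $\Gamma$.

If $\Gamma_H\to\infty$, apply Theorem 9(b) with $W=\min\{\log\Gamma_H/(1-\alpha),\sqrt{\log H}\}$. The resulting bound is $o(\log H)$.

Otherwise $\Gamma_H$ is bounded along a subsequence. Apply Theorem 12(b) with a fixed, sufficiently large $W$. Along that subsequence, $S_H^{\rm res}(\Gamma_H)\ge c\log H-O(1)$ for some $c>0$. ∎
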